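# RETRIEVABLE INFORMATION OF ARBITRARY MEMORIES: A STAIRCASE LAW FOR DEGRADED ADDRESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory stores $M$ independent items. Each pairs a random address of $n$ letters with a uniform datum from a fixed finite alphabet. The memory is queried with an address whose letters have passed independently through a fixed finite channel of maximal correlation $\rho$, where $0<\rho<1$. Its size $S$ is the mutual information between its state and the items.

For fixed $k\ge1$ and $\epsilon>0$ and all large $n$, we prove that every memory, whatever its architecture, returns a total of at most
$$(\rho^{2k}+\epsilon)S+O(n^{k-1}+\ln n)$$
nats about the data. The bound on the retrievable fraction thus falls by a factor $\rho^2$ each time the size passes a power of $n$. For one-bit data and $n^{k-1}+\ln n\ll S\ll\min(n^k,M)$, a Hebbian associator of order $k$ with noisy weights attains it.

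For $n^{k-1}+\ln n\ll M\ll n^k$, we also determine the best value of score minus any positive multiple of size per item, for every fixed bounded retrieval task. It equals the value of a Gaussian problem with correlation $\rho^k$. In this range we obtain the exact cost of storing one-bit data at each error rate, and the leading-order costs of long data and of recognition.

# Chapter 1. Introduction

Mumme [19] proposed to judge all memories by one standard: the information returned by separate accesses, compared with the information held in the memory trace. He proved that this *retrievable fraction* is at most one. He then studied the linear associator when the retrieval-address is a degraded copy of the storage-address. He raised the question whether any memory can be optimal by his figures of merit, and conjectured that large linear associators come close.

To judge an associator in this way, one must know what the best memory can do with a degraded address. We determine this for random items and a fixed data alphabet. The work has three parts.

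1. **A bound for all memories.** Once the size is much larger than $n^{k-1}+\ln n$, the retrievable fraction is at most $\rho^{2k}+o(1)$ (Theorem 2).
2. **Optimality of associators.** Linear associators acting on $k$-fold products of address letters attain this fraction (Theorem 3). When $n^{k-1}+\ln n\ll M\ll n^k$, they are also asymptotically optimal for every fixed bounded task, given suitably chosen weights and read-out (Theorems 1 and 4).
3. **Costs.** In the same range we evaluate the storage needed for classification and recognition (Theorem 5).

For example, suppose the addresses are bit-vectors and a quarter of their bits are flipped at retrieval. Reliable recall of long data then costs about 4 stored bits per data bit when $\ln n\ll M\ll n$. It costs about 16 when $n\ll M\ll n^2$, and about 64 when $n^2\ll M\ll n^3$. Here the data length grows only after the limit $n\to\infty$ is taken. With exact, distinct addresses, the cost is one bit per bit [8].

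## 1.1. Earlier Work

The lower bounds we know of for unrestricted memories with random address noise use the strong data processing inequality [1] or related information-bottleneck bounds. Examples are the work on identification systems [23, 25] and on memorization in learning [5, 9]. For flipped bits, that inequality bounds the retrievable fraction by $\rho^2$, however many items are stored. Theorem 2 replaces $\rho^2$ by the sharp constant $\rho^{2k}$.

Other capacity results fix an architecture. Higher-order Hebbian networks were studied in [2, 16]. Sharp thresholds for linear associative memories with exact keys were obtained in [3, 11]. Kernel regression has a staircase at the powers of the dimension [10]. Bubeck and Sellke [6] bound the number of parameters of Lipschitz interpolants, a worst-case notion of robustness. Noise-tolerant recognition was introduced as a data structure problem by Kirsch and Mitzenmacher [15].

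Our main tool is the decomposition of a polynomial into nearly Gaussian pieces. This idea is due to De and Servedio [7], and a limit version was given by Herry, Malicet and Poly [14]. Appendix A proves the form we need. The new step is to deduce from it a higher-order data processing inequality that applies to every memory. Compression by rejection sampling is standard [13].

## 1.2. Methods and Focus

Polynomials of degree below $k$ have $O(n^{k-1})$ coefficients. If there are many more items than this, no bounded collection of such polynomials distinguishes the stored items from fresh ones. On the other hand, any detector, averaged over the noise, is nearly a function of boundedly many letters and of boundedly many polynomials that behave like Gaussians. Only those of degree at least $k$ can carry information, and the noise shrinks them by a factor $\rho^k$.

The channel, the data alphabet and $k$ are fixed throughout. Constants may depend on them.

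# Chapter 2. Definitions and Notation

Information is measured in nats, and $\mathrm{KL}$ denotes relative entropy. The standard normal distribution function is $\Phi$. We put
$$r=\rho^k,\qquad \sigma=\sqrt{1-r^2},\qquad \ell_k=n^{k-1}+\ln n .$$

## 2.1. Items, Cues and Memories

Let $(\xi,\xi')$ be a pair of random variables with finite ranges. Its **maximal correlation** $\rho$ is the largest value of $E\,e(\xi)e'(\xi')$ over functions $e,e'$ of mean zero and variance one. We assume $0<\rho<1$.

An **address** consists of $n$ independent copies of $\xi$. A **cue** is obtained from it by passing each letter independently through the channel $\xi\to\xi'$. In Mumme's coin method, where a balanced bit is kept with probability $p_F>1/2$ and flipped otherwise, $\rho=2p_F-1$. If each letter is shown with probability $c$ and otherwise blanked, then $\rho=\sqrt c$.

The **items** $(A_m,D_m)$, $m=1,\dots,M$, are independent. Each datum $D_m$ is uniform on $\{1,\dots,K\}$ and independent of the address $A_m$. The law of one item is $\pi$.

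A **memory** is any random variable $T$, the trace, jointly distributed with the items. Its **size** is
$$S=I\big(T;(A_m,D_m)_{m\le M}\big).$$
For discrete $T$ this is at most $H(T)$. A memory **uses $b$ nats per item** if $T$ consists of a seed independent of the items and an index taking at most $e^{bM}$ values. In that case $S\le bM$.

At retrieval an index is drawn uniformly, independently of the items and trace. Let $(A,D)$ be the corresponding item, and let $A'$ be a cue of $A$ made with fresh noise. The detector sees $T$ and $A'$, but not the index. The **retrievable information** is $M\,I(D;T,A')$. A **foreign cue** $A^\circ$ has the law of $A'$ and is independent of everything else.

## 2.2. Tasks and Gaussian Schemes

A **task** is a nonempty compact convex set $\mathcal C\subset\mathbf R^{K+1}$ of responses $h=(h_0,h_1,\dots,h_K)$. The response earns $h_y$ on a cue whose datum is $y$, and $h_0$ on a foreign cue. Convexity allows randomized responses. A **detector** is a map $h^T$ from cues to $\mathcal C$, depending on $T$. Its **score** is
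$$E\big[h^T_D(A')+h^T_0(A^\circ)\big].$$

Let $\gamma$ be the standard Gaussian measure on $\mathbf R^d$. Put $U_rf(z)=Ef(rz+\sigma W)$, where $W\sim\gamma$.

A **Gaussian scheme** consists of a dimension $d$, a Borel map $H:\mathbf R^d\to\mathcal C$, and probability measures $\nu_1,\dots,\nu_K$ on $\mathbf R^d$. Its **rate** and **score** are
$$R=\frac1K\sum_y\mathrm{KL}(\nu_y\|\gamma),\qquad V=\int H_0\,d\gamma+\frac1K\sum_y\int U_rH_y\,d\nu_y .$$
For $\lambda>0$, let $\Gamma_r(\lambda)$ be the supremum of $V-\lambda R$ over all schemes.

## 2.3. Polynomials

On a finite probability space choose an orthonormal basis $1,e_1,\dots,e_s$. A **monomial** of degree $j$ on its $n$-th power is a product of $j$ functions $e_a(x_i)$ with distinct coordinates $i$. Monomials form an orthonormal basis. They define polynomials, homogeneous polynomials and the projections $f^{\le j}$ and $f^{<k}$. The **influence** of coordinate $i$ is the squared norm of the part of a polynomial that involves $x_i$. Unmarked norms of functions are $L^2$ norms.

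Put $Lf(x)=E[f(A')\mid A=x]$, with adjoint $L^*g(x')=E[g(A)\mid A'=x']$. Both operators preserve homogeneous degree. On degree $j$, both have norm at most $\rho^j$.

## 2.4. Relations Required

We use the chain rule, data processing and joint weak lower semicontinuity for relative entropy, and the following known results.

- **(F1)** For bounded $f$, $\;E_\mu f\le \mathrm{KL}(\mu\|\pi)+\ln E_\pi e^f$.
- **(F2)** [12] If $Z\sim\nu$, the law of $rZ+\sigma W$ has relative entropy at most $r^2\,\mathrm{KL}(\nu\|\gamma)$ with respect to $\gamma$.
- **(F3)** [18] Polynomials of degree at most $j$ satisfy $\|P\|_p\le C_{p,j}\|P\|_2$ for $2\le p<\infty$, uniformly in $n$. By duality, $\|f^{\le j}\|_2\le C_{4,j}\|f\|_{4/3}$.
- **(F4)** [24] Over a class of events of VC-dimension $v\ge1$, the largest deviation of an $M$-sample empirical measure has second moment $O(v/M)$.
- **(F5)** [18] Let $P_n$ have bounded degree and norm, and largest influence tending to zero. Replacing the $e_a(x_i)$ by independent standard Gaussians changes $E\varphi(P_n)$ by $o(1)$, for every smooth $\varphi$ with bounded third derivative.
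- **(F6)** [20, 21] Consider a vector of homogeneous multilinear Gaussian polynomials of fixed positive degrees, with convergent covariances. It has a Gaussian limit if all nontrivial self-contractions of its symmetric coefficient tensors tend to zero in norm.
- **(F7)** [22] Independent positive semidefinite $N\times N$ matrices of norm at most $B$ satisfy $E\|\sum\Sigma_m\|\le2\|\sum E\Sigma_m\|+B\ln N$.
- **(F8)** [4, 17] Among $f,g:\mathbf R^d\to[0,1]$ with prescribed Gaussian means, $\int g\,U_rf\,d\gamma$ is largest for indicators of parallel half-spaces.

# Chapter 3. Information Theory of Degraded-Address Memory

## 3.1. What the Trace Says about One Item

Let $\mu$ be a law for an address and a datum. Define $\Delta_t(\mu)$ as the supremum of $|\mu(\mathcal E)-\pi(\mathcal E)|$ over the events
$$\mathcal E=\{(x,y):P(x)+u(x)\le\theta,\ y=y_0\}.$$
Here $P$ has degree less than $k$, and $u$ depends on at most $t$ coordinates. A sequence of laws with $n\to\infty$ is **flat** if $\Delta_t\to0$ for each fixed $t$.

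**Lemma 1:** Let $\mu_T$ be the conditional law of $(A,D)$ given $T$. Then
$$E\,\mathrm{KL}(\mu_T\|\pi)\le S/M,\qquad E\,\Delta_t(\mu_T)^2\le C_t\,\ell_k/M. \tag{3.1}$$

**Proof:** The first expectation is $I(T;A,D)$. Since $(A,D)$ is independent of the retrieval index, conditioning on that index can only increase this information. The result is $M^{-1}\sum_mI(T;A_m,D_m)$, which is at most $S/M$ because the items are independent.

The measure $\mu_T$ is the conditional expectation of the empirical measure of the items. By convexity, it suffices to prove the second bound for the empirical measure. Fix $y_0$ and the coordinates used by $u$. The functions $P+u-\theta$ form a vector space of dimension $O(n^{k-1})$, so the corresponding events have VC-dimension $O(n^{k-1})$. There are at most $Kn^t$ such classes. By Sauer's lemma their union has VC-dimension $O(\ell_k)$, and (F4) applies. ∎

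## 3.2. A Bound for Every Task

For a map $h$ from cues to $\mathcal C$, put
$$\mathrm{val}(\mu,h)=Eh_0(A^\circ)+E_{(x,y)\sim\mu}\,Lh_y(x)-\lambda\,\mathrm{KL}(\mu\|\pi).$$
The following statement is the center of the paper. Its proof occupies Appendix A.

**Proposition 1:** Let $\mu_n$ be flat, with $\mathrm{KL}(\mu_n\|\pi)$ bounded. For any maps $h^n$ from cues to $\mathcal C$,
$$\limsup\ \mathrm{val}(\mu_n,h^n)\le\Gamma_r(\lambda).$$

**Theorem 1:** Fix a task and $\lambda>0$, and suppose $\ell_k=o(M)$. Every sequence of memories and detectors satisfies
$$\text{score}-\lambda S/M\le\Gamma_r(\lambda)+o(1). \tag{3.2}$$

**Proof:** By (3.1), the left side is at most $E\,\mathrm{val}(\mu_T,h^T)$. Suppose this exceeds $\Gamma_r(\lambda)+2\epsilon$ for infinitely many $n$. Since val is bounded above, it then exceeds $\Gamma_r(\lambda)+\epsilon$ with probability bounded away from zero.

By (3.1), we can let $t_n\to\infty$ so slowly that $\Delta_{t_n}(\mu_T)\to0$ in probability. We may therefore select values of $T$ for which the laws are flat and val exceeds $\Gamma_r(\lambda)+\epsilon$. The latter property bounds their relative entropies. This contradicts Proposition 1. ∎

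One class of tasks is easily evaluated.

**Lemma 2:** If $K^{-1}\sum_{y\ge1}e^{h_y}\le1-h_0$ throughout $\mathcal C$, then $\Gamma_r(r^2)\le0$.

**Proof:** By (F1), (F2) and $\ln z\le z-1$,
$$\int U_rH_y\,d\nu_y\le r^2\,\mathrm{KL}(\nu_y\|\gamma)+\int e^{H_y}d\gamma-1 .$$
Average over $y$ and add $\int H_0\,d\gamma$. ∎

## 3.3. Bound on Retrievable Information

The next result places no restriction on $M$ or $S$.

**Theorem 2:** Fix the channel, $K$, $k$ and $\epsilon>0$. There are $C$ and $n_0$ such that, for $n\ge n_0$, every $M$ and every memory,
$$M\,I(D;T,A')\le(\rho^{2k}+\epsilon)\,S+C\,(n^{k-1}+\ln n). \tag{3.3}$$

**Proof:** Let $(x,y)\sim\mu$, and let $x'$ be a cue of $x$. Put
$$J(\mu)=\ln K-H(y\mid x'),\qquad \kappa=\mathrm{KL}(\mu\|\pi).$$
Then $I(D;T,A')=EJ(\mu_T)$. Also $J\le\ln K$, and $J\le\kappa$ by data processing. By Lemma 1, it suffices to find $t$ and $C$ such that, for all large $n$ and all $\mu$,
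$$J(\mu)\le(r^2+\epsilon)\kappa+C\Delta_t(\mu)^2. \tag{3.4}$$

Suppose there are none. Then (3.4) fails along a sequence with $n,t,C\to\infty$. Along this sequence $\kappa$ is positive and bounded. Since $J\le\kappa$, we also have $\Delta_t=o(\sqrt\kappa)$ for each fixed $t$. In particular, the sequence is flat. Pass to a subsequence on which $\kappa$ converges. We show that $\limsup J/\kappa\le r^2$, a contradiction.

*Case 1: the limit of $\kappa$ is positive.* Fix $0<\eta<1$ and take the task
$$h_0=0,\qquad \ln\eta\le h_y\le\ln K,\qquad K^{-1}\textstyle\sum_ye^{h_y}\le1 .$$
The detector $h_y(x')=\ln\big(\eta+(1-\eta)K\mu(y\mid x')\big)$ takes values in it, and $E_\mu Lh_y(x)\ge J+\ln(1-\eta)$. Proposition 1 and Lemma 2 give
$$J\le r^2\kappa-\ln(1-\eta)+o(1).$$
Now let $\eta\to0$.

*Case 2: $\kappa\to0$.* Let $f=d\mu/d\pi$ and $\psi(z)=z\ln z-z+1$, so that $\kappa=E_\pi\psi(f)$. Fix $0<\alpha<1/4$ and $B>2$. Write $f-1=g_1+g_2+g_3$, where the three terms are the restrictions of $f-1$ to
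$$\{|f-1|\le\alpha\},\qquad \{\alpha<|f-1|\le B\},\qquad \{f-1>B\}.$$
Elementary lower bounds on $\psi$ give
$$\|g_1\|^2\le2(1+\alpha)\kappa,\qquad \|g_2+g_3\|_1\le C_\alpha\kappa,\qquad \|g_3\|_1\le C\kappa/\ln B. \tag{3.5}$$
Operators and degrees below refer to $x$, separately for each $y$.

The pair $(x',y)$ has density $v=1+L^*(f-1)$ relative to its law under $\pi$. Hence $J=E\chi(v(A^\circ,\cdot))$, where
$$\chi(v)=K^{-1}\sum_yv_y\ln(v_y/\bar v)$$
and $\bar v$ is the average of the $v_y$. If $v=1+a+s\ge0$ and $\max_y|a_y|\le\alpha$, then
$$\chi(v)\le(\tfrac12+C\alpha)K^{-1}\sum_ya_y^2+C_\alpha K^{-1}\sum_y\min(s_y^2,|s_y|).$$
To see this when $\max|s_y|\le\alpha$, use $\chi(v)\le K^{-1}\sum\psi(v_y)$ and Taylor's theorem. Otherwise use $\chi(v)\le\bar v\ln K$.

Take $a=L^*g_1$ and $s=L^*g_2+L^*g_3$. For real $s=s'+s''$ we have $\min(s^2,|s|)\le4s'^2+2|s''|$. Therefore
$$J\le(\tfrac12+C\alpha)\|L^*g_1\|^2+C_\alpha\big(\|L^*g_2\|^2+\|g_3\|_1\big). \tag{3.6}$$

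Since $|g_2|\le B$, relations (3.5) and (F3) give, for each $j$,
$$\|L^*g_2\|^2\le C_{4,j}^2\|g_2\|_{4/3}^2+\rho^{2j}\|g_2\|^2\le O_j(\kappa^{3/2})+\rho^{2j}BC_\alpha\kappa .$$
Thus $\|L^*g_2\|^2=o(\kappa)$.

Next, $\|L^*g_1\|^2\le\|g_1^{<k}\|^2+r^2\|g_1\|^2$. Let $P(x,y)$ have norm one and degree less than $k$ in $x$. Let $P_\theta$ be $P$ clipped to $[-\theta,\theta]$. By (F3), $\|P-P_\theta\|\le C/\theta$. Integrating distribution functions gives $|\langle f-1,P_\theta\rangle|\le3K\theta\Delta_0$. Hence
$$|\langle g_1,P\rangle|\le3K\theta\Delta_0+\theta C_\alpha\kappa+C\|g_1\|/\theta .$$
Divide by $\sqrt\kappa$, pass to the limit, and let $\theta\to\infty$. This proves $\|g_1^{<k}\|=o(\sqrt\kappa)$.

Now (3.5) and (3.6) give $\limsup J/\kappa\le(1+C\alpha)r^2+C_\alpha/\ln B$. Let $B\to\infty$ and then $\alpha\to0$. ∎

# Chapter 4. Evaluation of the Associator

Choose $e,e'$ attaining the maximal correlation, so that $E[e'(\xi')\mid\xi]=\rho e(\xi)$. Put $N=\binom nk$ and
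$$\mathbf f(x)=N^{-1/2}\Big(\prod_{i\in I}e(x_i)\Big)_{|I|=k}\in\mathbf R^N .$$
Define $\mathbf f'(x')$ in the same way from $e'$. Then
$$E\,\mathbf f(A)\mathbf f(A)^{\mathrm T}=E\,\mathbf f'(A')\mathbf f'(A')^{\mathrm T}=\mathrm{Id}/N,\qquad E[\mathbf f'(A')\mid A]=r\,\mathbf f(A). \tag{4.1}$$
Inner products of these vectors are bounded, and changing one letter changes them by $O(1/n)$. By the Efron–Stein inequality they have variance $O(1/n)$, also conditionally on the address.

An **associator of order $k$** holds a matrix $\mathbf w$ with $N$ columns and produces the output $\mathbf w\mathbf f'(A')$. For bit-vectors and $k=1$, this is the linear associator.

## 4.1. The Hebbian Rule

**Theorem 3:** Let $K=2$, with data written as $\pm1$. Let $s>0$ satisfy $s=o(M)$ and $s=o(n^k)$. Put $a=\sqrt{2s/M}$ and
$$\mathbf w=a\sum_mD_m\mathbf f(A_m)^{\mathrm T}+\mathbf w_0,$$
where $\mathbf w_0$ is an independent standard Gaussian row. This memory has size at most $s$ and retrievable information at least $(\rho^{2k}-o(1))s$. If also $\ell_k=o(s)$, it is asymptotically optimal among all memories of size at most $s$.

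**Proof:** The size is at most the expected relative entropy of the conditional law of $\mathbf w$ with respect to the law of $\mathbf w_0$. This equals $a^2M/2=s$.

Let $G=\mathbf w\mathbf f'(A')$. By (4.1),
$$E[DG]=ar,\qquad EG^2=1+O(a^2)+a^2(M-1)/N=1+o(1).$$
The Pinsker and Cauchy–Schwarz inequalities give
$$I(D;G)\ge\tfrac12E\big(E[D\mid G]^2\big)\ge\frac{(E[DG])^2}{2EG^2}=(r^2-o(1))\frac sM .$$
The last assertion follows from Theorem 2. ∎

## 4.2. Realizing Every Gaussian Scheme

**Theorem 4:** Suppose $M\to\infty$ and $M=o(n^k)$. Fix a Gaussian scheme of finite rate $R$, and let $b>R$. There are associators of order $k$ using $b$ nats per item for which, in total variation:

1. $(D,\mathbf w\mathbf f'(A'))$ converges to $(y,rZ+\sigma W)$, where $y$ is uniform and $Z\sim\nu_y$;
2. $\mathbf w\mathbf f'(A^\circ)$ converges to $\gamma$.

Applying $H$ to the output gives a score tending to $V$. Consequently, if also $\ell_k=o(M)$, the supremum of the left side of (3.2) over all memories and detectors tends to $\Gamma_r(\lambda)$.

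**Proof:** *The weights.* Apply Gram–Schmidt to $\mathbf f(A_1),\dots,\mathbf f(A_M)$, in order, to get orthonormal vectors $\mathbf u_1,\dots,\mathbf u_M$. At a degenerate step, choose a new orthonormal vector by any fixed rule. Let $\Pi$ be the projection on their span.

Draw $Z_m\sim\nu_{D_m}$ independently. These vectors are i.i.d. and independent of the addresses. They have finite second moment because $R<\infty$. Put
$$\mathbf v=\sum_mZ_m\mathbf u_m^{\mathrm T},\qquad \mathbf w=\mathbf v+\mathbf w_0(\mathrm{Id}-\Pi),$$
where $\mathbf w_0$ is an independent standard Gaussian $d\times N$ matrix.

*The output.* We have
$$\mathbf v\mathbf f(A_m)=\langle\mathbf f(A_m),\mathbf u_m\rangle Z_m+\sum_{l<m}Z_l\langle\mathbf u_l,\mathbf f(A_m)\rangle .$$
The vectors $Z_l,\mathbf u_l$ with $l<m$ are independent of $A_m$. By (4.1), the sum has mean square $O(M/N)$. Likewise $E\sum_{l<m}\langle\mathbf u_l,\mathbf f(A_m)\rangle^2\le M/N$, so the coefficient of $Z_m$ tends to one. Thus $\mathbf v\mathbf f(A_m)-Z_m\to0$ in probability, uniformly in $m$.

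Give each address a cue $A_m'$, and put
$$\boldsymbol\delta_m=\mathbf f'(A'_m)-r\mathbf f(A_m),\qquad \Sigma_m=E[\boldsymbol\delta_m\boldsymbol\delta_m^{\mathrm T}\mid A_m].$$
Then $|\boldsymbol\delta_m|^2\to\sigma^2$ in probability, and $E\Sigma_m=\sigma^2\,\mathrm{Id}/N$. The squared Frobenius norm of $\Sigma_m$ is the conditional variance of the inner product of two conditionally independent copies of $\boldsymbol\delta_m$. It is therefore $O(1/n)$. By (F7),
$$E\Big\|\sum_m\Sigma_m\Big\|=O\big(M/N+n^{-1/2}\ln N\big)=o(1).$$
Since $\|\mathbf v\|_F^2=\sum|Z_m|^2$ is independent of the addresses, and $\Pi$ has trace $M$,
$$\frac1M\sum_mE\big(|\mathbf v\boldsymbol\delta_m|^2+|\Pi\boldsymbol\delta_m|^2\big)\to0 .$$

Condition on everything except $\mathbf w_0$. The output for item $m$ is then Gaussian, with mean $\mathbf v\mathbf f'(A_m')$ and covariance $|(\mathrm{Id}-\Pi)\boldsymbol\delta_m|^2\,\mathrm{Id}$. For a random $m$, these differ from $rZ_m$ and $\sigma^2\,\mathrm{Id}$ by $o(1)$ in probability. This proves assertion 1 for $\mathbf w$.

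For a foreign cue, (4.1) shows that $\mathbf v\mathbf f'(A^\circ)$ and $\Pi\mathbf f'(A^\circ)$ have mean square $O(M/N)$. Assertion 2 follows.

*Compression.* Given the items, the density of $\mathbf w$ relative to a standard Gaussian matrix is
$$\Lambda(\mathbf w)=\prod_m\frac{d\nu_{D_m}}{d\gamma}(\mathbf w\mathbf u_m).$$
Its logarithm is a sum of $M$ i.i.d. terms of mean $R$. Fix $R<b'<b$. Then $\Lambda(\mathbf w)\le e^{b'M}$ with probability tending to one.

Let the seed be a list of $\lfloor e^{bM}\rfloor$ independent standard Gaussian matrices. Accept each with probability $\Lambda e^{-b'M}\mathbf 1\{\Lambda\le e^{b'M}\}$. Store the index of the first one accepted, or the index 1 if none is. Some matrix is accepted with probability tending to one. Given the items, an accepted matrix has the law of $\mathbf w$ conditioned on $\Lambda\le e^{b'M}$. Its joint law with the items is thus within $o(1)$ in total variation of the one analyzed above. ∎

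# Chapter 5. Classification and Recognition

The **cost** of a specification is the infimum of those $b$ for which memories using $b$ nats per item meet it for all large $n$.

**Theorem 5:** Suppose $\ell_k=o(M)$ and $M=o(n^k)$.

1. **One-bit data.** For $K=2$ and error probability at most $\delta\in(0,1/2)$, the cost is exactly
$$R(\delta)=\sup_{\beta\ge0}\Big\{-\beta\delta-\ln E\,e^{-\beta\Phi(-rZ/\sigma)}\Big\},\qquad Z\sim N(0,1). \tag{5.1}$$
2. **Long data.** For error probability at most $\delta\in(0,1)$, the cost is $(1-\delta+o(1))\rho^{-2k}\ln K$ as $K\to\infty$.
3. **Recognition.** Let $K=1$ and $\delta\in(0,1)$. Require that $A'$ be accepted with probability at least $1-\delta$, and $A^\circ$ with probability at most $\epsilon$. The cost is $(1-\delta+o(1))\rho^{-2k}\ln(1/\epsilon)$ as $\epsilon\to0$.

In parts 2 and 3, the limit in $n$ is taken first.

**Proof of 1:** Take the task $h_0=0$, $h_1=-f$, $h_2=f-1$, where $f\in[0,1]$ is the probability of answering 2. The score is minus the error probability. For $\beta>0$, (F1) bounds $V-R/\beta$, for any Gaussian scheme, by
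$$\frac1{2\beta}\Big(-\beta+\ln\big[E e^{-\beta U_rf}\;E e^{\beta U_rf}\big]\Big). \tag{5.2}$$

Replace $f$ by the indicator of a half-space with the same mean. Applying (F8) with $g=\mathbf 1\{U_rf>z\}$ shows that this does not decrease $E(U_rf-z)_+$, for any $z$. The mean of $U_rf$ is unchanged, so the expectation of any convex function of $U_rf$ does not decrease either. We may therefore take $U_rf=\Phi(rZ/\sigma-\theta)$, allowing $\theta=\pm\infty$.

Introduce an independent copy of $Z$, and pass to the half-sum and half-difference. The product in (5.2) becomes
$$E\cosh\Big(\beta\big[\Phi(X-\theta+Y)-\Phi(X-\theta-Y)\big]\Big),$$
where $X,Y$ are independent centered normals. For fixed $Y$, the integrand is an even function of $X-\theta$ that decreases away from zero. The expectation is thus largest at $\theta=0$. There $U_rf$ and $1-U_rf$ have the same law, so
$$\Gamma_r(1/\beta)\le\beta^{-1}\ln Ee^{-\beta\Phi(-rZ/\sigma)} .$$
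Theorem 1 now shows that the cost is at least $R(\delta)$.

Conversely, take $d=1$. Let $\nu_1$ have density proportional to $e^{-\beta\Phi(-rz/\sigma)}$ relative to $\gamma$, and let $\nu_2$ be its reflection. Answer 1 when the output is positive. The error is $\int\Phi(-rz/\sigma)\,d\nu_1$, which decreases continuously from $1/2$ to $0$ as $\beta$ increases. When it equals $\delta'$, the rate is $R(\delta')$. Apply Theorem 4 and let $\delta'\uparrow\delta$. The convex function $R$ is finite, hence continuous, on $(0,1/2)$. ∎

**Proof of 2:** Fano's inequality gives $I(D;T,A')\ge(1-\delta)\ln K-\ln2$. The lower bound follows from Theorem 2.

For the upper bound, fix $0<\delta'<\delta$ and $\eta>0$. Take $d=K$ and $c^2=2(1+\eta)r^{-2}\ln K$. Let $\gamma_y$ be $\gamma$ shifted by $c$ in coordinate $y$, and put
$$\nu_y=(1-\delta')\gamma_y+\delta'\gamma .$$
By convexity, the rate is at most $(1-\delta')c^2/2$. Under the component $\gamma_y$, the output is a standard Gaussian shifted by $rc$ in coordinate $y$. That coordinate is the largest with probability tending to one as $K\to\infty$. Apply Theorem 4, then let $\eta\to0$ and $\delta'\uparrow\delta$. ∎

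**Proof of 3:** Put $\beta=\ln(1/\epsilon)$. Let rejection be the response $(h_0,h_1)=(0,0)$, and acceptance the response $(1-e^\beta,\beta)$. The segment joining them satisfies the hypothesis of Lemma 2. A memory meeting the specification has score at least $(1-\delta)\beta-1$. By Theorem 1, the cost is at least $r^{-2}((1-\delta)\beta-1)$.

For the upper bound, take $d=1$ and
$$\nu_1=(1-\delta')N(c,1)+\delta'\gamma,\qquad c^2=2(1+\eta)r^{-2}\beta .$$
Accept when the output exceeds $\sqrt{2\beta}$. A foreign cue is accepted with probability at most $\epsilon/2$. The shifted component is accepted with probability tending to one as $\epsilon\to0$. Conclude as in part 2. ∎

# Chapter 6. Summary

## 6.1. Contributions

For random items, a fixed data alphabet and a fixed noisy channel, no memory of size much larger than $\ln n$ has retrievable fraction near one. The correct standard is $\rho^{2k}$, where $k$ is set by the size, and an associator of order $k$ meets it under the conditions of Theorem 3. For this figure of merit, Mumme's expectation that associators are nearly optimal holds after two changes: the weights must be blurred, and the order must rise with the size.

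Theorem 2 also shows that if $M$ grows faster than every power of $n$, then recalling one-bit data with any fixed error below $1/2$ requires $S/M\to\infty$.

## 6.2. Limitations and Future Directions

The constants in Theorem 2 come from a compactness argument and are not explicit. The results do not cover a data alphabet that grows with $n$ at a prescribed rate, such as Mumme's channel-memory with $K=M$. We do not determine the cost at the steps, where $M$ is comparable to $n^k$. Finally, the memories of Theorem 4 search an exponentially long list during storage. It would be useful to reach their performance efficiently.

# Appendix A. The Gaussian Limit of a Detector

## A.1. Regular Polynomials

Let $q=q_n$ be a sequence of homogeneous polynomials of fixed degree $j\ge1$ and bounded norm. We call it **regular** in the following cases.

- If $j=1$, its largest correlation $|\langle q,u\rangle|$ with a unit function $u$ of one coordinate tends to zero.
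- If $j\ge2$, the supremum of $|\langle q,uv\rangle|$ tends to zero. The supremum is over unit homogeneous polynomials $u,v$ whose degrees are positive and sum to $j$.

**Lemma A1:** Let $\Lambda$ be the $n$-th tensor power of the conditional expectation operator of a fixed coupling of two finite spaces. If $q$ is regular, so is $\Lambda q$.

This covers $L$ and $L^*$. It also covers regarding $q$ as a function on a larger product space.

**Proof:** Both $\Lambda$ and $\Lambda^*$ are contractions that preserve homogeneous degree and introduce no new coordinates. This settles $j=1$.

Let $u,v$ be monomials whose degrees sum to $j$. If their coordinates are disjoint, then $\Lambda^*(uv)=\Lambda^*u\,\Lambda^*v$. Otherwise both sides depend on fewer than $j$ coordinates and are orthogonal to $q$. By bilinearity, $\langle\Lambda q,uv\rangle=\langle q,\Lambda^*u\,\Lambda^*v\rangle$ for all homogeneous $u,v$ of these degrees. ∎

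A **regular vector** is a fixed finite list of regular sequences, possibly of different degrees. Below, $J=J_n$ is a list of distinct coordinates of fixed length.

**Lemma A2:** Let $q$ be a regular vector with convergent covariance. Then $(x_J,q)$ converges in law to a pair consisting of $|J|$ independent letters and an independent centered Gaussian vector. Expectations of functions $F(x_J,q)$ that are polynomial in $q$ also converge.

**Proof:** Write a component of degree $j\ge2$ as $\sum_\alpha\mathsf A_\alpha e_\alpha$. Here $\alpha$ runs over $j$-tuples of pairs (coordinate, basis function). The tensor $\mathsf A$ is symmetric and vanishes when a coordinate repeats.

Let $\mathsf U,\mathsf V$ be unit tensors of positive orders $a$ and $j-a$. Discard their entries with repeated coordinates to form polynomials $u,v$. These have bounded norms, and
$$\langle q,uv\rangle=j!\,\langle\mathsf A,\mathsf U\otimes\mathsf V\rangle .$$
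Regularity therefore implies that every flattening $\mathsf B$ of $\mathsf A$ into a matrix has operator norm tending to zero.

The self-contractions of $\mathsf A$ are the matrices $\mathsf B\mathsf B^{\mathrm T}$, and $\|\mathsf B\mathsf B^{\mathrm T}\|_F\le\|\mathsf B\|\,\|\mathsf B\|_F\to0$. Each influence is a bounded multiple of the sum of the squared lengths of $s$ rows of a flattening. So the largest influence tends to zero. For degree one this is the definition of regularity.

Now (F6) gives a Gaussian limit for Gaussian inputs. Applying (F5) to each linear combination transfers it to $q$. Deleting the monomials that meet $J$ changes $q$ by $o(1)$ in norm, which gives independence from $x_J$. Moments converge by (F3). ∎

## A.2. Decomposition

**Lemma A3:** Let $P_n$ be a fixed-length vector of polynomials in the cue, of bounded degree and norm, and let $\epsilon>0$. Along a subsequence there are a coordinate list $J$, a regular vector $q=(q_1,\dots,q_d)$, and a fixed function $F(a',z)$, polynomial in $z$, such that
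$$\limsup\|P_n-F(x'_J,q)\|\le\epsilon .$$
The covariance of $q$ tends to the identity, and $L^*Lq_l=r_l^2q_l$ for constants $0\le r_l\le\rho^{\deg q_l}$.

**Proof:** Fix a nonprincipal ultrafilter on the values of $n$. Let $\mathcal P_j$ be the Hilbert space ultraproduct of the polynomials of degree at most $j$. Its elements are bounded sequences, modulo those whose norms have ultralimit zero. By (F3), multiplication $\mathcal P_a\times\mathcal P_b\to\mathcal P_{a+b}$ is well defined and continuous.

Call a sequence an *atom* if it has the form $e_a(x'_{i_n})$ or is regular along the ultrafilter. Let $\mathcal B_j$ be the closed span of the products of atoms of total degree at most $j$, including the constant 1. We prove $\mathcal B_j=\mathcal P_j$ by induction. The case $j=0$ is clear.

By induction and continuity, $\mathcal B_j$ contains $\mathcal P_{j-1}$ and all products $\mathcal P_a\mathcal P_{j-a}$ with $0<a<j$. Suppose $q\in\mathcal P_j$ is orthogonal to $\mathcal B_j$. It is orthogonal to its own lower-degree part, so we may take it homogeneous. For each $n$, choose the factors $u,v$ that maximize the correlation in the definition of regularity, or the maximizing function of one coordinate if $j=1$. The resulting sequence lies in $\mathcal B_j$. So $q$ is regular along the ultrafilter and is itself an atom. Hence $q=0$.

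Thus $P_n$ is within $\epsilon$ of a fixed polynomial in finitely many atoms. Choose a subsequence along which the finitely many relevant ultralimits are ordinary limits, and the coincidences among the coordinates $i_n$ do not change.

On degree $j$, the eigenvalues of $L^*L$ lie in a finite subset of $[0,\rho^{2j}]$ that is independent of $n$. Its spectral projections are therefore fixed polynomials in $L^*L$, and they preserve regularity by Lemma A1. Split each regular atom into its eigencomponents. Pass to a subsequence on which their inner products converge. For each degree and eigenvalue, choose a basis that is orthonormal in the limiting inner product. Discarding combinations whose norms tend to zero changes $F$ by $o(1)$, by (F3). ∎

## A.3. Action of the Channel

**Lemma A4:** Let $q$ be a regular vector in the cue, and let $p=Lq$. Suppose their covariances tend to $\Sigma_q$ and $\Sigma_p$. For $F(a',z)$ polynomial in $z$, put
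$$\tilde F(a,z)=E\big[F(A'_J,z+W)\mid A_J=a\big],$$
where $W\sim N(0,\Sigma_q-\Sigma_p)$ is independent. Then
$$\big\|L[F(x'_J,q)]-\tilde F(x_J,p)\big\|\to0 .$$
The same holds with address and cue interchanged and $L^*$ in place of $L$.

**Proof:** It suffices to treat scalar $F$. Let $x',x''$ be conditionally independent cues of a random address $x$. The squared norm equals
$$E\Big[\big(F(x'_J,q(x'))-\tilde F(x_J,p(x))\big)\big(F(x''_J,q(x''))-\tilde F(x_J,p(x))\big)\Big].$$
The vectors $p(x)$, $q(x')-p(x)$ and $q(x'')-p(x)$ are mutually uncorrelated. By Lemma A1 they are regular on the product space of triples. By Lemma A2 they become independent Gaussians in the limit, independent also of the letters in $J$. Given the limits of $x_J$ and $p$, the two factors are independent and have mean zero. The expectation therefore tends to zero. The interchanged statement has the same proof. ∎

## A.4. Proof of Proposition 1

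Pass to a subsequence on which $\mathrm{val}(\mu_n,h^n)$ tends to its upper limit and $\mathrm{KL}(\mu_n\|\pi)\to\kappa$. Further subsequences are taken without comment. Fix $\epsilon>0$ and put $g^n=Lh^n$.

**Step 1: approximation.** The maps $h^n$ are uniformly bounded. So for a large fixed $j$, we have $\|g^n-L(h^n)^{\le j}\|\le\epsilon$. Apply Lemma A3 to $(h^n)^{\le j}$, and put $p=Lq$. Lemma A4 gives
$$\limsup\|g^n-\tilde F(x_J,p)\|\le2\epsilon. \tag{A.1}$$

For a random address $x$ with cue $x'$, we may assume the convergence in law
$$\big(x_J,\,x'_J,\,p(x),\,q(x'),\,g^n(x),\,h^n(x')\big)\to(a,a',P,Q,g,h).$$
By Lemmas A1 and A2, $(P,Q)$ is Gaussian and independent of $(a,a')$. The eigenvalue relations give
$$P_l=r_lZ_l,\qquad Q_l=P_l+\sqrt{1-r_l^2}\,W_l, \tag{A.2}$$
with all $Z_l,W_l$ independent standard normals.

**Step 2: a Gaussian detector.** Define
$$H(a',Q)=E[h\mid a',Q],\qquad G(a,P)=E[H(a',Q)\mid a,P].$$
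Since $\mathcal C$ is compact and convex, we can choose $H$ to be Borel with all its values in $\mathcal C$. Every $r_l$ is less than one, so (A.2) gives a version of $G$ that is bounded and continuous.

We claim that $G(a,P)=E[g\mid a,P]$. For $\varphi(a,z)$ polynomial in $z$,
$$E\big[g^n\,\varphi(x_J,p)\big]=E\big[h^n\,L^*[\varphi(x_J,p)]\big].$$
Apply Lemma A4 to the right side, using $L^*p_l=r_l^2q_l$. By (A.2), the conditional law of $P_l$ given $Q$ is $N(r_l^2Q_l,\,r_l^2-r_l^4)$, which matches the Gaussian in that lemma. In the limit we obtain
$$E[g\,\varphi(a,P)]=E\big[h\,E[\varphi(a,P)\mid a',Q]\big]=E[G(a,P)\,\varphi(a,P)].$$
Polynomials are dense in Gaussian $L^2$, so the claim follows.

Conditional expectation is the best $L^2$ approximation. Hence (A.1) gives $\|g-G(a,P)\|\le2\epsilon$. Since $G$ is bounded and continuous,
$$\limsup\|g^n-G(x_J,p)\|\le2\epsilon. \tag{A.3}$$

**Step 3: change of measure.** The function $f_n=|g^n-G(x_J,p)|$ is bounded by a constant $B$ depending only on $\mathcal C$. For $\theta>0$, (F1) and (A.3) give
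$$\limsup E_{\mu_n}f_n\le\kappa/\theta+2\epsilon e^{\theta B}.$$
Let $\eta(\epsilon)$ be the infimum of the right side over $\theta$. Then $\eta(\epsilon)\to0$ as $\epsilon\to0$.

By (F1), events of small $\pi$-probability have uniformly small $\mu_n$-probability. So the laws of $(x_J,p,y)$ under $\mu_n$ are tight, and we may assume they converge to a law $\nu$. Under $\pi$ they converge to the law $\nu^0$ of $(a,P)$ with an independent uniform datum. Data processing and lower semicontinuity give $\mathrm{KL}(\nu\|\nu^0)\le\kappa$. Also $Eh^n_0(A^\circ)\to EH_0(a',Q)$. Therefore
$$\lim\mathrm{val}(\mu_n,h^n)\le EH_0(a',Q)+E_\nu G_y(a,P)-\lambda\,\mathrm{KL}(\nu\|\nu^0)+\eta(\epsilon). \tag{A.4}$$

**Step 4: removing the low degrees.** Call an index $l$ *low* if $\deg q_l<k$, and *high* otherwise. Put $\zeta=(a,P_{\rm low})$ and $\zeta'=(a',Q_{\rm low})$.

A linear combination of the low $p_l$ is a polynomial of degree less than $k$. Flatness applies to its sum with any function of $x_J$, jointly with each value of the datum. By the Cramér–Wold theorem, $(\zeta,y)$ has the same law under $\nu$ as under $\nu^0$.

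Let $\nu_{\zeta,y}$ be the conditional law under $\nu$ of the vector $(P_l/r_l)$, taken over the high $l$ with $r_l>0$. Coordinates with $r_l=0$ vanish under both measures. The chain rule gives
$$\mathrm{KL}(\nu\|\nu^0)=E_\zeta\,\frac1K\sum_y\mathrm{KL}(\nu_{\zeta,y}\|\gamma). \tag{A.5}$$

Every high index has $r_l\le r$. The channel from $Z_l$ to $Q_l$ in (A.2) can therefore be performed in two stages, with independent standard normal noises:
$$Z'_l=rZ_l+\sigma W'_l,\qquad Q_l=\frac{r_l}rZ'_l+\sqrt{1-\frac{r_l^2}{r^2}}\;W''_l .$$
When $r_l=0$, the second stage is pure noise. Let $H^{\zeta'}(z')$ be the average of $H(\zeta',Q_{\rm high})$ over the second stage, given $Z'=z'$. It takes values in $\mathcal C$.

For each $(\zeta,\zeta')$, the map $H^{\zeta'}$ and the measures $\nu_{\zeta,1},\dots,\nu_{\zeta,K}$ form a Gaussian scheme. Its value $V-\lambda R$ is at most $\Gamma_r(\lambda)$. Average this inequality over the law of $(\zeta,\zeta')$ from Step 1, under which the pair is independent of the high coordinates. By (A.5), the average is exactly the sum of the first three terms on the right of (A.4). Hence
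$$\lim\mathrm{val}(\mu_n,h^n)\le\Gamma_r(\lambda)+\eta(\epsilon).$$
Letting $\epsilon\to0$ completes the proof. ∎
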